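# Learning from Cancelled Stragglers: The Price of Not Waiting in Coded Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing lets a user decode a job from the first $Y$ responses and cancel the remaining devices. The bandit formulation of coded edge computing by Yang, Pedarsani and Avestimehr, however, assumes that the user learns whether every selected device meets the deadline. We ask how much regret is caused by cancellation. Suppose that the optimal offline policy earns at least $1-\delta$ per round, and that the user may wait for the stragglers in a fraction $\rho$ of the rounds. For $\alpha$-Hölder contexts of dimension $D$, a budget of $B$ unreliable devices, and horizons $T$ above a polynomial threshold, we show under two nondegeneracy conditions that the minimax regret is, up to logarithmic factors,
$$\delta\,\big(B/\sqrt Y\big)^{\frac{D}{2\alpha+D}}\;\omega^{-\frac{\alpha}{2\alpha+D}}\;T^{\frac{\alpha+D}{2\alpha+D}},\qquad \omega=\min\{1,(\delta+\rho)\sqrt Y\}.$$
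Thus cancellation is free once $Y\ge\delta^{-2}$, and has a polynomial price below this threshold. Waiting in one of every $\sqrt Y$ rounds always removes the price. The rate is achieved by a polynomial-time policy based on cumulative hazards.

## I. Introduction

Edge devices are unreliable, and time-sensitive jobs are therefore offloaded with redundancy. With a code such as the Lagrange code [2], any $Y$ results suffice to recover a job. The tasks still running when the $Y$-th result arrives no longer contribute to the job, and a standard way to save resources is to cancel them [3], [4].

Yang, Pedarsani and Avestimehr [1] studied which devices to select when their success probabilities are unknown functions of a context. They formulated a contextual-combinatorial multi-armed bandit (CC-MAB) and gave a policy with regret $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. That policy records, for each selected device, whether it responded by the deadline. It must therefore keep the stragglers running after the job has been decoded.

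In this paper, we ask whether the user has to wait for the stragglers in order to learn. Cancellation raises two difficulties. First, the observation of each device is cut off at a time determined by the other devices, so empirical frequencies are biased. Second, the moments just before the deadline are seen only when a job nearly fails. The better the user performs, the less it sees of them.

We show that the recovery threshold decides how much this matters. The outage probability is sensitive to the expected number of responses by the deadline. All but roughly the last $\sqrt Y$ of these responses fall in a period that is observed with constant probability. The rest may be observed in only a fraction $\delta+\rho$ of the rounds. This suggests an estimation variance proportional to $Y+\sqrt Y/(\delta+\rho)$, which is of order $Y/\omega$. Our theorems confirm that $\omega T$ is the effective number of rounds.

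The contributions are as follows:

- We formulate coded edge computing with cancellation and a budget for waiting.
- We give a policy whose regret has the optimal exponent in $T$ even if it never waits.
- We prove a lower bound that matches, up to logarithmic factors, jointly in $T$, $B$, $Y$, $\delta$ and $\rho$.

### A. Related Prior Work

We review three lines of work: redundancy with cancellation, combinatorial bandits, and censored feedback.

The latency and cost of cancellation are analyzed in [3], [4] for known delay distributions. Egger et al. [5] learn which workers are fast, but wait for all selected workers.

For CC-MAB with Lipschitz contexts, Nika, Elahi and Tekin [6] obtained essentially the exponent $(D+1)/(D+2)$ when all selected outcomes are observed. Our exponent in $T$ is therefore not new for that feedback. Variance-sensitive analyses reduce the dependence on the number of selected arms [7], and errors can be charged to the probability of observing an arm [8]. We use both ideas. Recent results give $\tilde O(\sqrt{nT})$ regret with $n$ items for strongly monotone stochastic optimization [9] and for sequential testing of threshold functions [10]. In these models a probed item reveals its outcome. The framework of [11] also covers threshold censoring of discrete variables.

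For $Y=1$, our feedback is the value-index feedback of $K$-max bandits, studied for discrete outcomes in [12] and for continuous outcomes in [13]. Those works have no contexts and use the winning value as the reward. Kaplan–Meier indices for bandits that play one arm per round appear in [14], [15]. The analysis in [15] assumes i.i.d. censored records and a fixed lower bound on the probability of follow-up to the target time. Here the censoring depends on the policy, and the smallness of that probability is the object of study. To our knowledge, the dependence of regret on cancellation and the recovery threshold has not been determined before.

Our estimator is a regularized Nelson–Aalen estimator, and its martingale and variance structure are classical [16]. We also use the standard self-bounding argument for small losses, and the bump construction for nonparametric bandit lower bounds [17].

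## II. System Model

### A. Computation Model

We follow [1]. At the start of round $t\le T$, the user sees a finite set $\mathcal V^t$ of devices, a context $\phi^t_\nu\in\Phi=[0,1]^D$ for each device, a recovery threshold $Y^t\ge Y$, and a budget $b^t\le B$. Here $1\le Y\le B$. These sequences are arbitrary and fixed in advance.

The user selects $\mathcal A^t\subseteq\mathcal V^t$ with $|\mathcal A^t|\le b^t$ and pays $\eta\ge0$ per device. It earns $1$ if at least $Y^t$ selected devices respond by the deadline.

### B. Network Model

We measure time in units of the current deadline. The delays $c^t_\nu\in(0,\infty]$ are independent across devices and rounds, and $\mathbb P(c^t_\nu\le s)=F(s\mid\phi^t_\nu)$ for an unknown $F$. The success probability is $\mu(\phi)=F(1\mid\phi)$.

**Assumption 1 (Hölder condition).** Each $F(\cdot\mid\phi)$ is continuous on $[0,1]$. For some $L>0$ and $\alpha\in(0,1]$, we have $|F(s\mid\phi)-F(s\mid\phi')|\le L\|\phi-\phi'\|^\alpha$ for all $s\in[0,1]$ and $\phi,\phi'\in\Phi$.

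**Assumption 2 (Unreliable devices).** For some $\kappa\in(0,1/2)$, we have $\mu(\phi)\le1-\kappa$ for all $\phi$.

**Example 1.** The shifted exponential model of [1] has context $(d,a,\lambda)$ and $F(s\mid\phi)=1-e^{-\lambda(sd-a)_+}$. On a bounded context space it satisfies both assumptions, with $\alpha=1$ and some $\kappa>0$.

The cumulative hazard is $\Lambda(s\mid\phi)=-\log(1-F(s\mid\phi))$. It is at most $H=\log(1/\kappa)$, and it is Hölder in $\phi$ with constant $L/\kappa$.

### C. Problem Statement

The outage probability and the expected reward of a set $\mathcal A$ are
$$f^t(\mathcal A)=\mathbb P\Big(\sum_{\nu\in\mathcal A}\mathbb 1\{c^t_\nu\le1\}<Y^t\Big),\qquad u^t(\mathcal A)=1-f^t(\mathcal A)-\eta|\mathcal A|.$$
Let $u^{t*}$ be the maximum of $u^t$ over feasible sets. Put $\Delta_t=u^{t*}-u^t(\mathcal A^t)$. The regret is $R(T)=\mathbb E\sum_t\Delta_t$.

**Assumption 3 (Service level).** For some $\delta\in(0,1]$, we have $u^{t*}\ge1-\delta$ for all $t$.

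This always holds with $\delta=1$, because the empty set is feasible. It implies
$$f^t(\mathcal A^t)\le\delta+\Delta_t.\tag{1}$$

If the $Y^t$-th response arrives before the deadline, the user either *cancels* the other devices or *waits* until the deadline. Let $\tau^t$ be the time of cancellation, with $\tau^t=1$ if there is none. For each selected device, the user observes only the exit time $x^t_\nu=\min\{c^t_\nu,\tau^t\}$ and whether $c^t_\nu\le\tau^t$.

A *$\rho$-policy*, for $\rho\in[0,1]$, waits in at most $\rho T$ rounds in expectation on every instance. Its decision to wait may depend on everything seen so far. The minimax regret $R^*_\rho(T)$ is the infimum over $\rho$-policies of the largest regret on instances satisfying Assumptions 1–3.

The parameters in these assumptions are known to the user. Constants $c,C,c_0,C_0$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $\kappa,L,\alpha,D$. We write
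$$\ell=\log(eBT),\qquad\beta=B/\sqrt Y,\qquad\omega=\min\{1,(\delta+\rho)\sqrt Y\}.$$

## III. Online Coded Edge Computing with Cancellation

### A. Optimal Offline Policy

Among sets of a given size, the devices with the largest success probabilities maximize the expected reward [1, Lemma 1]. An optimal set is thus found by sorting and comparing all feasible sizes, including zero.

We need to know how the reward reacts to errors in the probabilities. The following lemma is proved in Appendix A.

**Lemma 1.** Let $S$ be a sum of independent Bernoulli variables $q_\nu$ with means $\mu_\nu\le1-\kappa$. For an integer $Y\ge1$, put $\bar S=\mathbb ES$, $f=\mathbb P(S<Y)$ and $\ell_f=\log(e/f)$. Then:

(a) $\bar S\le2Y\ell_f$ and $\bar S\le Y+2\sqrt Y\ell_f$.

(b) $\mathbb P(S=Y-1)\le4f\ell_f/(\kappa\sqrt Y)$.

(c) If $f\le1/2$, then $\mathbb P(S=Y-1)\ge f/(27\sqrt{Y\ell_f})$.

Regard $f$ as a function of the hazards $\Lambda_\nu=-\log(1-\mu_\nu)$. Conditioning on $q_\nu$ gives
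$$-\partial f/\partial\Lambda_\nu=(1-\mu_\nu)\,\mathbb P(S-q_\nu=Y-1)\le\mathbb P(S=Y-1)\le f.\tag{2}$$
Suppose that $\Lambda_\nu\le\Lambda'_\nu\le H$ for all $\nu$, and put $f=f(\Lambda)$. The function $x\log(e/x)$ increases on $(0,1]$. Integrating (2) along the segment and using (b), we obtain
$$f(\Lambda)-f(\Lambda')\le\frac{4f\ell_f}{\kappa\sqrt Y}\sum_\nu(\Lambda'_\nu-\Lambda_\nu).\tag{3}$$

### B. Estimation under Cancellation

We start with an example in which empirical frequencies fail.

**Example 2.** Let $Y=1$, and suppose that the user always selects two devices and always cancels. The first device responds during $(0,1/2)$ with probability $0.5$, and otherwise never. The second responds during $(1/2,1)$ with probability $0.6$, and otherwise never. Counting cancellations as failures gives limiting estimates $0.5$ and $0.3$. Discarding cancelled tasks gives $5/7$ and $0.6$. Both rules rank the devices incorrectly.

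We estimate hazards instead. Partition $\Phi$ into $m=h^D$ hypercubes of side $1/h$. Let $\Lambda_p(\cdot)$ be the cumulative hazard at the center of hypercube $p$. For $\phi\in p$,
$$\sup_{s\le 1}|\Lambda(s\mid\phi)-\Lambda_p(s)|\le\epsilon:=(L/\kappa)(\sqrt D/h)^\alpha.$$

A *record* of $p$ is a past selection of a device with context in $p$. Before round $t$, let $N^t_p$ be the counting measure of the observed response times in these records. Define
$$W^t_p(s)=B+\#\{\text{records of }p\text{ with exit time}\ge s\},$$
$$\hat\Lambda^t_p=\int_0^1\frac{dN^t_p}{W^t_p},\qquad\hat V^t_p=\int_0^1\frac{dN^t_p}{(W^t_p)^2}.$$
Let $\Gamma=C_0\ell^2$, with $C_0$ as in Lemma 2 below. The confidence radius and the index are
$$e^t_p=3\sqrt{\Gamma\hat V^t_p}+\frac{6\Gamma+BH}{W^t_p(1)}+3\epsilon\ell,\qquad U^t_p=\min\{H,\hat\Lambda^t_p+e^t_p\}.\tag{4}$$

### C. Optimistic Hazard Policy

The policy starts with no records. Each round has four phases, all computable in polynomial time.

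**Index Phase:** For each $\nu\in\mathcal V^t$, find the hypercube $p_\nu$ containing its context. Assign it the success probability $1-\exp(-U^t_{p_\nu})$.

**Selection Phase:** Select the set $\mathcal A^t$ that the optimal offline policy returns for these probabilities.

**Cancellation Phase:** Toss an independent coin with head probability $\rho$. On heads, wait until the deadline. On tails, cancel as soon as the job is decodable.

**Update Phase:** Add the observations to the records of the corresponding hypercubes.

This is a $\rho$-policy.

## IV. Minimax Optimality of the Optimistic Hazard Policy

Define
$$\xi=\beta^{\frac D{2\alpha+D}}(\omega T)^{-\frac\alpha{2\alpha+D}},\qquad h=\big\lceil(\beta^2\omega T)^{\frac1{2\alpha+D}}\big\rceil.$$
We assume that, for a sufficiently small constant $c_0$,
$$\xi\le\frac{c_0\,\delta}{\beta\,\omega\,\ell^3}.\tag{5}$$
This holds once $T$ exceeds a polynomial in $B$ and $1/\delta$. Since $\delta\le\omega$ and $\beta\ge1$, it implies
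$$\beta\xi\ell^3\le c_0,\qquad\xi/2\le\beta h^{-\alpha}\le\xi,\qquad\omega T\xi^2\le m\le2^D\omega T\xi^2\le T.\tag{6}$$
In particular, $\beta\epsilon\ell^2\lesssim c_0$, so we may assume $B\epsilon\le\sqrt Y$.

**Theorem 1 (Regret Upper Bound).** Under Assumptions 1–3 and (5), for every $\eta\ge0$ and $\rho\in[0,1]$, the optimistic hazard policy satisfies
$$R(T)\le C\,\ell^3\,\delta T\xi.$$

*Proof.* For the analysis, define
$$V^t_p=\int_0^1\frac{d\Lambda_p}{W^t_p}.$$
First, the following lemma (Appendix B) validates the index. It allows the censoring to be adaptive and to depend on the position of a context inside its hypercube.

**Lemma 2 (Confidence bound).** For a sufficiently large $C_0$, with probability at least $1-1/T$, all $t$, $p$ and $\phi\in p$ satisfy
$$|\hat\Lambda^t_p-\Lambda(1\mid\phi)|\le e^t_p\lesssim\ell\sqrt{V^t_p}+\frac{B\ell^2}{W^t_p(1)}+\epsilon\ell.$$

For $\nu\in\mathcal A^t$, let $r^t_\nu(s)$ be the probability that $x^t_\nu\ge s$, given the history before round $t$. Write $f_t=f^t(\mathcal A^t)$. The next lemma (Appendix C) is the source of the factor $\omega$.

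**Lemma 3 (Observation bound).** If $f_t\ge1/T$, then $r^t_\nu(1)\ge\kappa f_t$ for all $\nu\in\mathcal A^t$, and
$$J_t:=\sum_{\nu\in\mathcal A^t}\int_0^1\frac{d\Lambda_{p_\nu}}{r^t_\nu}\lesssim\ell\Big(Y^t+\frac{\sqrt{Y^t}}{f_t+\rho}\Big).$$

Lastly, we measure the progress made in round $t$ by
$$Q_t=\sum_{\nu\in\mathcal A^t}\frac1{V^t_{p_\nu}}\int_0^1\frac{r^t_\nu\,d\Lambda_{p_\nu}}{(W^t_{p_\nu})^2},\qquad Z_t=\sum_{\nu\in\mathcal A^t}\frac{r^t_\nu(1)}{W^t_{p_\nu}(1)}.$$
Terms of $Q_t$ with $\Lambda_{p_\nu}\equiv0$ are omitted. The following lemma is proved in Appendix D.

**Lemma 4 (Total progress).** We have $\mathbb E\sum_tQ_t\le2m\ell$ and $\mathbb E\sum_tZ_t\le2m\ell$.

We now work on the event of Lemma 2. Each index $U^t_{p_\nu}$ lies between the true hazard of $\nu$ and that hazard plus $2e^t_{p_\nu}$. The reward of every set increases with the hazards, so the optimistic reward of $\mathcal A^t$ is at least $u^{t*}$. Hence $\Delta_t$ is at most $f_t$ minus the optimistic outage probability of $\mathcal A^t$.

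In particular, rounds with $f_t<1/T$ contribute at most $1$ in total. In the other rounds, (3) gives
$$\Delta_t\lesssim\frac{f_t\ell}{\sqrt{Y^t}}\sum_{\nu\in\mathcal A^t}\Big(\ell\sqrt{V^t_{p_\nu}}+\frac{B\ell^2}{W^t_{p_\nu}(1)}+\epsilon\ell\Big).$$
By the Cauchy–Schwarz inequality, with $p=p_\nu$,
$$(V^t_p)^2\le\int_0^1\frac{r^t_\nu\,d\Lambda_p}{(W^t_p)^2}\cdot\int_0^1\frac{d\Lambda_p}{r^t_\nu}.$$
Divide by $V^t_p$, take square roots, and apply Cauchy–Schwarz over $\nu$. This gives $\sum_\nu(V^t_{p_\nu})^{1/2}\le\sqrt{Q_tJ_t}$. By Lemma 3 and $Y^t\ge Y$,
$$\Delta_t\lesssim\ell^{5/2}\Psi(f_t)\sqrt{Q_t}+\beta\ell^3Z_t+\beta\epsilon\ell^2f_t,\qquad\Psi(f)=f\sqrt{1+\frac1{(f+\rho)\sqrt Y}}.\tag{7}$$
The function $\Psi$ is increasing. It satisfies $\Psi(2\delta)\le3\delta/\sqrt\omega$, and $\Psi(f)^2\le2f$ for $f\le1$. We use (1) in two cases.

- If $\Delta_t\le\delta$, then $f_t\le2\delta$, which we substitute in (7).
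- If $\Delta_t>\delta$, then $f_t\le2\Delta_t$. For small $c_0$, the last term of (7) is absorbed into the left side. Then $\Delta_t\lesssim\ell^{5/2}\sqrt{\Delta_tQ_t}+\beta\ell^3Z_t$, so $\Delta_t\lesssim\ell^5Q_t+\beta\ell^3Z_t$.

In both cases,
$$\Delta_t\lesssim\ell^{5/2}\delta\sqrt{Q_t/\omega}+\beta\epsilon\ell^2\delta+\ell^5Q_t+\beta\ell^3Z_t.$$

The selected set always has nonnegative optimistic reward. Thus $\eta|\mathcal A^t|\le1$ and $\Delta_t\le2$, so the failure event of Lemma 2 contributes at most $2$. Summing over $t$ and using Lemma 4 and Cauchy–Schwarz, we obtain
$$R(T)\lesssim\ell^3\delta\sqrt{mT/\omega}+\ell^2\delta\beta h^{-\alpha}T+\ell^6\beta m.$$
By (5) and (6), each term is $O(\ell^3\delta T\xi)$. ∎

For the converse, put $\delta_0=\kappa\delta/8$ and $\ell_0=\log(e^2/\delta_0)$. We require
$$\mathbb P\big(\mathrm{Bin}(B,1-2\kappa)<Y\big)\le\delta_0,\qquad\eta B\le\delta_0.\tag{8}$$
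These conditions say that the service level is attainable with some margin, and that the budget is affordable. For comparison, Assumptions 2 and 3 already force $\mathbb P(\mathrm{Bin}(B,1-\kappa)<Y)\le\delta$, and force every optimal set to cost at most $\delta$.

**Theorem 2 (Regret Lower Bound).** Suppose that (5) and (8) hold. For every $\rho$-policy, there is an instance satisfying Assumptions 1–3, with $Y^t=Y$, $b^t=B$ and $|\mathcal V^t|=2B$, on which
$$R(T)\ge c\,\ell_0^{-5/2}\,\delta T\xi.$$

*Proof.* We construct devices that differ only in a window just before the deadline.

Choose $\lambda$ such that $\mathbb P(\mathrm{Bin}(B,\mu_0)<Y)=\delta_0$ for $\mu_0=1-e^{-\lambda}$. By (8), $e^{-\lambda}\ge2\kappa$, and hence $\mu_0\le\lambda\le\mu_0/(2\kappa)$. Markov's inequality and Lemma 1(a) give
$$Y/2\le B\lambda\le Y\ell_0/\kappa.\tag{9}$$
Let $c_1=\min\{L/2,\kappa/32\}$, and set
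$$\gamma=\frac{c_1h^{-\alpha}}{\ell_0},\qquad w=\begin{cases}1,&\omega=1,\\[2pt] \dfrac{\kappa\sqrt Y}{16\,\ell_0B\lambda},&\omega<1.\end{cases}$$
By (6), (9) and $B\le\beta^2$, we have $w\le1$, $\gamma\le\lambda w/2$ and $B\gamma\le1/2$.

Let $z_p$ be the center of hypercube $p$. For $\sigma\in\{\pm1\}^m$, define
$$\Lambda_\sigma(s\mid\phi)=\lambda s+\gamma\,\frac{(s-1+w)_+}{w}\sum_p\sigma_p\big(1-2h\|\phi-z_p\|\big)_+.$$
The sum is bounded by $1$ in absolute value and is $2h$-Lipschitz. It is therefore $\alpha$-Hölder with constant $2h^\alpha$. Thus $\Lambda_\sigma$ increases in $s$, and Assumption 1 holds because $2\gamma h^\alpha\le L$. Assumption 2 holds because $\lambda+\gamma\le H$.

Assign the rounds to the hypercubes cyclically. A round of hypercube $p$ offers $B$ devices with context $z_p$ and $B$ devices with context $0$. Their hazards at the deadline are $\lambda+\sigma_p\gamma$ and $\lambda$, respectively. Selecting the second group earns at least $1-2\delta_0$, so Assumption 3 holds. By (2), any set of at most $B$ devices with hazards at most $\lambda+\gamma$ has outage probability
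$$f\ge e^{-B\gamma}\delta_0\ge\delta_0/e.\tag{10}$$

Call a round a *mistake* if at least half of the selected devices belong to the slower group. Let $\mathbb P_\sigma$ be the law of the user's history, and let $\sigma^p$ be $\sigma$ with coordinate $p$ flipped. The next two lemmas are proved in Appendices E and F.

**Lemma 5 (Cost of a mistake).** In a mistake, $\Delta_t\gtrsim\delta\beta\gamma\,\ell_0^{-3/2}$.

**Lemma 6 (Information bound).** If the regret under $\sigma$ is at most $\delta T$, then $\sum_p\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^p})\le m/2$.

If some $\sigma$ has regret above $\delta T$, we are done. Otherwise, let $d_p$ be the average over $\sigma$ of the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^p}$. Lemma 6 and the inequalities of Pinsker and Jensen give $\sum_pd_p\le m/2$.

In a round of hypercube $p$, guess $\sigma_p=1$ if at least half of the selected devices have context $z_p$, and guess $-1$ otherwise. A wrong guess implies a mistake. For uniform $\sigma$, the guess is wrong with probability at least $(1-d_p)/2$. The expected number of mistakes is therefore at least $\lfloor T/m\rfloor m/4\ge T/8$.

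By (6), $\beta\gamma\gtrsim\xi/\ell_0$. Lemma 5 now proves the bound on average over $\sigma$, and hence for some $\sigma$. ∎

**Corollary 1 (Price of Cancellation).** Under (5) and (8), up to factors polylogarithmic in $BT/\delta$,
$$R^*_\rho(T)\asymp\delta\Big(\frac B{\sqrt Y}\Big)^{\frac D{2\alpha+D}}\min\{1,(\delta+\rho)\sqrt Y\}^{-\frac\alpha{2\alpha+D}}\;T^{\frac{\alpha+D}{2\alpha+D}}.$$

**Remark 1.** Suppose that (5) holds for the values of $\rho$ being compared. Up to the same factors, the corollary has three consequences.

- Always cancelling multiplies the minimax regret by $\max\{1,(\delta\sqrt Y)^{-\alpha/(2\alpha+D)}\}$.
- For replication ($Y=1$), a user who always cancels has effective horizon $\delta T$. In the hard instances, this is the order of the number of failed jobs.
- Waiting in a fraction $1/\sqrt Y$ of the rounds is as good as always waiting, at every service level.

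Because of the logarithmic factors, these comparisons are most informative when $T$ is polynomial in $B/\delta$, which (5) permits.

**Remark 2.** The case $\rho=1$ also covers the binary feedback of [1]. The user can attach an independent uniform time stamp to each success. This simulates $F(s\mid\phi)=s\mu(\phi)$, to which Theorem 1 applies, and Theorem 2 holds for this weaker feedback as well. Under Assumption 2, the exponent $\frac{2\alpha+D}{3\alpha+D}$ of [1] thus becomes $\frac{\alpha+D}{2\alpha+D}$. The binomial coefficients in that bound and its dependence on the number of devices disappear.

## V. Concluding Remarks and Future Directions

We determined, up to logarithmic factors, the regret caused by cancelling stragglers in coded edge computing. Cancellation leaves the exponent in $T$ unchanged and reduces the effective number of rounds by the factor $\min\{1,(\delta+\rho)\sqrt Y\}$. A large recovery threshold therefore protects learning from cancellation.

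We have not determined the exact logarithmic factors, the dependence on $\kappa$, or the minimax regret when (5) or (8) fails. The lower bound uses delay distributions that may differ only near the deadline, so the price can be smaller within a parametric family.

## References

[1] C.-S. Yang, R. Pedarsani, and A. S. Avestimehr, "Edge computing in the dark: Leveraging contextual-combinatorial bandit and coded computing," arXiv:1912.09512.

[2] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security and privacy," *AISTATS*, 2019.

[3] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599.

[4] M. F. Aktas and E. Soljanin, "Straggler mitigation at scale," arXiv:1906.10664.

[5] M. Egger, R. Bitar, A. Wachter-Zeh, and D. Gündüz, "Cost-efficient distributed learning via combinatorial multi-armed bandits," arXiv:2202.08302.

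[6] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," *AISTATS*, 2020.

[7] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," *COLT*, 2019.

[8] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

[9] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320.

[10] T. Harada, Y. Kawase, and H. Sumita, "Beyond monotonicity: Stochastic online optimization under semi-bandit feedback," arXiv:2611.02739.

[11] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

[12] Y. Wang, W. Chen, and M. Vojnović, "Combinatorial bandits for maximum value reward function under max value-index feedback," arXiv:2305.16074.

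[13] Y. Chen, S. Wang, L. Huang, and W. Chen, "On the sublinear regret of continuous K-max bandits," arXiv:2502.13467.

[14] J. Abernethy, K. Amin, and R. Zhu, "Threshold bandits, with and without censored feedback," *NeurIPS*, 2016.

[15] Y. Cui and A. Papanicolaou, "Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation," arXiv:2611.24988.

[16] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding, *Statistical Models Based on Counting Processes*. Springer, 1993.

[17] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

## Appendix A: Proof of Lemma 1

Put $k=Y-1$ and $X=(\bar S-S)_+$. For $a>0$,
$$\mathbb Ee^{a(\bar S-S)}\le e^{\bar S(e^{-a}-1+a)}\le e^{a^2\bar S/2},$$
so $\mathbb Ee^{aX}\le e^{1+a^2\bar S/2}$. Apply Jensen's inequality conditionally on $S\le k$ and optimize over $a$. This gives
$$\bar S-k\le\mathbb E[X\mid S\le k]\le\sqrt{2\bar S\ell_f}\le\bar S/2+\ell_f.$$
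Hence $\bar S\le2(k+\ell_f)\le2Y\ell_f$. Substituting back gives $\mathbb E[X\mid S\le k]\le2\sqrt Y\ell_f$, which proves (a).

Part (b) is immediate for $Y=1$. For $k\ge1$, conditioning on $q_\nu$ gives the standard Stein identity
$$\mathbb E\big[(\mu_\nu-q_\nu)\mathbb 1\{S\le k-1\}\big]=(1-\mu_\nu)\,\mathbb P(S=k,\ q_\nu=1).$$
Summing over $\nu$, we get
$$\kappa k\,\mathbb P(S=k)\le\mathbb E[X\mathbb 1\{S\le k\}]\le2f\sqrt Y\ell_f.$$
Since $k\ge Y/2$, this proves (b).

For (c), the law of $S$ is log-concave, being a convolution of Bernoulli laws. Thus $\mathbb P(S=j)/\mathbb P(S\le j)$ is nonincreasing in $j$, and $\mathbb P(S=j)\le\mathbb P(S=k)/f$ for $j\ge k$. By Chebyshev's inequality and $f\le1/2$, the event $\{S>k,\ |S-\bar S|\le2\sqrt{\bar S}\}$ has probability at least $1/4$. It involves at most $4\sqrt{\bar S}+1$ values of $S$. Therefore $\mathbb P(S=k)\ge f/(16\sqrt{\bar S}+4)$, and (a) completes the proof. ∎

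## Appendix B: Proof of Lemma 2

We drop the indices $t,p$ from $N,W,V,\hat V,\hat\Lambda$. Let record $i$ have exit time $x_i$ and true cumulative hazard $\Lambda_i$. There are at most $BT$ records. Define
$$K(ds)=\sum_i\mathbb 1\{s\le x_i\}\,\Lambda_i(ds).$$

*Step 1: intervals.* Choose a net of contexts such that every $\Lambda(\cdot\mid\phi)$ is uniformly within $1/(BT)$ of the hazard of a net point. For each net point, divide $[0,1]$ into at most $HBT+1$ intervals on which its hazard increases by at most $1/(BT)$. Let $\mathcal G$ be the set of all endpoints. This grid is deterministic, and $\log|\mathcal G|\lesssim\ell$. The measure $K$ gives mass at most $3$ to each gap of $\mathcal G$.

We use the following standard fact [16, Ch. II]. If a counting process $N$ has continuous compensator $K$, then $\exp(\theta N-(e^\theta-1)K)$ is a nonnegative local martingale, and hence a supermartingale.

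Within a round, condition on the past and on the coin. The delays are independent and almost surely have no ties in $[0,1]$. The cancellation time is a stopping time. The round's contribution to $K$ is therefore the compensator of its contribution to $N$. Applying the fact round by round gives
$$\mathbb E\exp\big(\theta N(I)-(e^\theta-1)K(I)\big)\le1\qquad\text{for }I=(a,1],\ a\in\mathcal G.$$

For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$. Apply Markov's inequality and a union bound over $t$, $p$, $a$ and $\theta=\pm2^{-j}$ with $1\le2^j\le2(1+H)BT$. With probability at least $1-1/T$,
$$|N(I)-K(I)|\le yK(I)+C\ell/y\tag{11}$$
for all these choices, where $y=|\theta|$.

After increasing $C$, (11) holds for all $y\in(0,1]$ and all intervals $I\subseteq[0,1]$ containing $1$. To see this, round $y$ down to a power of two, and place $I$ between two neighboring grid intervals. Neither measure charges the point $0$. For $y<1/((1+H)BT)$, the bound is trivial.

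*Step 2: monotone weights.* Let $g:[0,1]\to(0,1]$ be nondecreasing, with $g(1)/g(0)\le(T+1)^2$. It may depend on the data. Write
$$\int g\,d(N-K)=\int_0^{g(1)}(N-K)(\{g>y\})\,dy.$$
Apply (11) to $\{g>y\}$ with parameter $\max\{y,g(0)\}$. Since $\int_0^{g(s)}\max\{y,g(0)\}\,dy\le g(s)^2$,
$$\Big|\int g\,d(N-K)\Big|\le\int g^2\,dK+C\ell\Big(1+\log\frac{g(1)}{g(0)}\Big)\le\int g^2\,dK+\Gamma.\tag{12}$$
The last inequality fixes $C_0$.

Put $n=W(1)$ and $V_K=\int W^{-2}dK$. The function $W$ is nonincreasing and takes values in $[B,B(T+1)]$. Taking $g=n^2/(2W^2)$ in (12) gives
$$|\hat V-V_K|\le V_K/2+2\Gamma/n^2.\tag{13}$$
Taking $g=z/W$ with $z=\min\{n,\sqrt{\Gamma/V_K}\}$, and then using (13), gives
$$\Big|\hat\Lambda-\int\frac{dK}W\Big|\le2\sqrt{\Gamma V_K}+\frac{2\Gamma}n\le3\sqrt{\Gamma\hat V}+\frac{6\Gamma}n.\tag{14}$$

*Step 3: pooling different contexts.* The signed measure $d(\Lambda_i-\Lambda_p)$ gives each interval a mass of absolute value at most $2\epsilon$. For nonnegative nondecreasing $g$, the level-set decomposition therefore gives
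$$\Big|\int_0^{x_i}g\,d(\Lambda_i-\Lambda_p)\Big|\le2\epsilon\,g(x_i).$$
At the $j$-th largest exit time, $W\ge B+j$. Thus $\sum_i1/W(x_i)\le\log(1+T)\le\ell$. Take $g=1/W$ and $g=1/W^2$, and use $\sum_i\mathbb 1\{s\le x_i\}=W(s)-B$. We obtain
$$\Big|\int\frac{dK}W-\big(\Lambda_p(1)-BV\big)\Big|\le2\epsilon\ell,\qquad V_K\le V+\frac{2\epsilon\ell}n.\tag{15}$$

Since $V\le H/n$ and $|\Lambda_p(1)-\Lambda(1\mid\phi)|\le\epsilon$, (14) and (15) prove the first inequality of the lemma. The second follows from (4), (13), (15) and $\sqrt{\Gamma\epsilon\ell/n}\le\Gamma/n+\epsilon\ell$. ∎

## Appendix C: Proof of Lemma 3

Let $S(s)$ be the number of selected devices with delay at most $s$, whether observed or not. Let $\bar S(s)$ be its mean given the past.

Device $\nu$ has exit time at least $s$ if $c^t_\nu>1$ and, in addition, either the coin shows heads or fewer than $Y^t$ other devices respond by time $s$. By independence,
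$$r^t_\nu(s)\ge\kappa\max\{\rho,\ \mathbb P(S(s)<Y^t)\}\ge\kappa\max\{\rho,f_t\}.\tag{16}$$
This proves the first claim.

Let $s_0$ be the largest $s\in[0,1]$ with $\bar S(s)\le Y^t-\sqrt{Y^t}$. For $s\le s_0$, the variance of $S(s)$ is at most $Y^t$. Cantelli's inequality gives $\mathbb P(S(s)\ge Y^t)\le1/2$, so $r^t_\nu(s)\ge\kappa/2$.

If $s_0<1$, continuity gives $\bar S(s_0)=Y^t-\sqrt{Y^t}$. By Lemma 1(a), $\bar S(1)-\bar S(s_0)\le3\ell\sqrt{Y^t}$, and this bound is trivial if $s_0=1$. Since $d\Lambda\le dF/\kappa$,
$$\sum_\nu\Lambda_{p_\nu}(s_0)\le\frac{Y^t}\kappa+B\epsilon,\qquad\sum_\nu\big(\Lambda_{p_\nu}(1)-\Lambda_{p_\nu}(s_0)\big)\le\frac{3\ell\sqrt{Y^t}}\kappa+2B\epsilon.$$
Split the integrals in $J_t$ at $s_0$. Use $r^t_\nu\ge\kappa/2$ on the first part, (16) on the second, and $B\epsilon\le\sqrt{Y^t}$. This gives the stated bound. ∎

## Appendix D: Proof of Lemma 4

Put $w^t_p=W^{t+1}_p-W^t_p$. Then $0\le w^t_p\le B\le W^t_p$. Given the past, $w^t_p(s)$ has mean $\sum_{\nu\in\mathcal A^t:\,p_\nu=p}r^t_\nu(s)$.

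For $\Lambda_p\not\equiv0$, we have
$$\frac1{V^t_p}\int\frac{w^t_p\,d\Lambda_p}{(W^t_p)^2}\le\frac2{V^t_p}\int\frac{w^t_p\,d\Lambda_p}{W^t_pW^{t+1}_p}=2\Big(1-\frac{V^{t+1}_p}{V^t_p}\Big)\le2\log\frac{V^t_p}{V^{t+1}_p}.$$
For every $p$, we also have
$$\frac{w^t_p(1)}{W^t_p(1)}\le2\log\frac{W^{t+1}_p(1)}{W^t_p(1)}.$$
Summed over $t$, each right side telescopes to at most $2\log(T+1)\le2\ell$. Summing over the $m$ hypercubes and taking expectations proves both bounds. ∎

## Appendix E: Proof of Lemma 5

Write $f_t=f^t(\mathcal A^t)$. If $f_t\ge3\delta_0$, then $\Delta_t\ge f_t-2\delta_0\ge\delta_0$. This suffices because $\beta\gamma\le1$.

Suppose that $f_t<3\delta_0$. By Markov's inequality, the expected number of responses by the deadline is at least $Y/2$. Each success probability is at most $2\lambda$. Hence, by (9),
$$|\mathcal A^t|\ge\frac Y{4\lambda}\ge\frac{\kappa B}{4\ell_0}.$$

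Replace every selected slower device by an unselected faster one. This is possible because there are $B$ faster devices, and it leaves the cost unchanged. It raises at least $|\mathcal A^t|/2$ hazards by $\gamma$.

Along the segment between the two hazard vectors, the outage probability $f$ stays in $[\delta_0/e,3\delta_0]$ by (10). For each selected $\nu$,
$$\delta_0/e\le f\le\mathbb P(S-q_\nu<Y)\le f/\kappa\le1/2.$$
Apply Lemma 1(c) to $S-q_\nu$. With (2), this gives $-\partial f/\partial\Lambda_\nu\gtrsim\delta/\sqrt{Y\ell_0}$ on the whole segment. Integrating, we conclude that
$$\Delta_t\gtrsim\frac B{\ell_0}\cdot\gamma\cdot\frac\delta{\sqrt{Y\ell_0}}=\delta\beta\gamma\,\ell_0^{-3/2}.\qquad∎$$

## Appendix F: Proof of Lemma 6

We enlarge the recorded history, which can only increase the divergences. In each round, first record all selected delays that are at most $1-w$. Their law does not depend on $\sigma$.

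Call the round *open* if fewer than $Y$ of these responses occur, or if the job is decoded by time $1-w$ and the user decides to wait. This event is determined by the data recorded so far and the user's randomness. In an open round, also record all selected delays in $(1-w,1]$. The user's actual history is a function of these records and its randomness.

Flipping $\sigma_p$ changes the conditional law of the records only in open rounds of hypercube $p$. Consider a device with context $z_p$ that has not responded by time $1-w$. Its remaining delay is exponential, censored at $w$. Its rates under the two hypotheses are $\lambda_1,\lambda_2\in\{\lambda\pm\gamma/w\}$, and both are at least $\lambda/2$. The divergence for this device is at most
$$w\Big(\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big)\le\frac{w(\lambda_1-\lambda_2)^2}{\lambda_2}\le\frac{8\gamma^2}{\lambda w}.$$
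Let $O$ be the number of open rounds. By the chain rule,
$$\sum_p\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^p})\le\frac{8B\gamma^2}{\lambda w}\,\mathbb E_\sigma O.\tag{17}$$

If $\omega=1$, then $w=1$ and $O\le T$. By (9), the right side of (17) is at most $16\beta^2\gamma^2T$.

Suppose that $\omega<1$. Given $\mathcal A^t$, let $y_t$ be the probability of fewer than $Y$ responses by time $1-w$. Then $y_t\ge f_t\ge\delta_0/e$. During the window, the selected hazards increase by at most $2B\lambda w$ in total. Inequality (3) and the choice of $w$ give
$$y_t-f_t\le\frac{4y_t\ell_0}{\kappa\sqrt Y}\cdot2B\lambda w=\frac{y_t}2.$$
Thus $y_t\le2f_t$ for every feasible set, including sets chosen to fail on purpose. By (1) and the assumed bound on the regret,
$$\mathbb E_\sigma O\le\rho T+2\big(\delta T+R(T)\big)\le4(\delta+\rho)T=\frac{4\omega T}{\sqrt Y}.$$

In both cases, the right side of (17) is at most
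$$\frac{512\,\ell_0}\kappa\,\beta^2\gamma^2\omega T\le\frac{512\,c_1^2}\kappa\,\xi^2\omega T\le\frac m2,$$
where we used (6) and $c_1\le\kappa/32$. ∎
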